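\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\VA}{\textnormal{V-BFS}_{approx}}
\newcommand{\VE}{\textnormal{V-BFS}_{exact}}
\newcommand{\EA}{\textnormal{E-BFS}_{approx}}

\title{A Short Analysis of Balanced Bidirectional Breadth-First Search\\
on Chung-Lu Graphs and GIRGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidirectional breadth-first search can decide after every vertex, or after every edge, which of its two sides to advance. Cerf, Dayan, De Ambroggio, Kaufmann, Lengler and Schaller introduced three such algorithms and stated runtime bounds that hold with high probability on Chung-Lu graphs and Geometric Inhomogeneous Random Graphs (GIRGs) with power-law exponent $\tau\in(2,3)$. Between two uniformly random vertices, vertex balancing finds a path with at most one extra hop in time $n^{(\tau-2)/(\tau-1)+o(1)}$, and a shortest path in time $n^{1/2+o(1)}$. Between two vertices picked by an adversary who sees only the weights, edge balancing finds a path with at most one extra hop in time $n^{1/2+o(1)}$. Their proofs are for Chung-Lu graphs, and they argue informally for GIRGs.

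We give a short, self-contained proof of all three bounds, for Chung-Lu graphs and for GIRGs of any dimension with finite decay parameter $\alpha>1$. It rests on two estimates for a one-sided search, both obtained by comparing it with the same search after some vertices have been deleted. The only tools are Markov's inequality and Chernoff bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Searching for a path from both of its ends is an old idea~\cite{pohl}. One grows a Breadth-First Search (BFS) tree from each of two sources $s_0$ and $s_1$ and stops when the trees touch. How much this saves depends on the graph, and experiments show large savings on networks with heterogeneous degrees~\cite{validity,kadabra}.

Several results explain this for searches that advance one layer at a time. Suppose that the degrees follow a power law with exponent $\tau\in(2,3)$. Borassi and Natale~\cite{kadabra} proved a runtime of $n^{(4-\tau)/2+o(1)}$ on Chung-Lu graphs and related models, and Bl\"asius et al.~\cite{hyperbolic} proved a sublinear bound on hyperbolic random graphs. Bl\"asius and Wilhelm~\cite{deterministic} gave deterministic conditions for sublinear runtime. Other approaches accept longer paths and use preprocessing~\cite{wormhole} or pruning~\cite{mao}.

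Cerf, Dayan, De Ambroggio, Kaufmann, Lengler and Schaller~\cite{cerf} proposed to switch sides in the middle of a layer. Their algorithms $\VA$ and $\VE$ rebalance after each vertex, and their algorithm $\EA$ does so after each edge. This paper gives a new proof of their three main results, Theorems~1.1--1.3 of~\cite{cerf}, which we now restate. In all three, $\cG$ is an $n$-vertex Chung-Lu graph or Geometric Inhomogeneous Random Graph (GIRG) with $\tau\in(2,3)$. As in~\cite{cerf}, a GIRG has a fixed dimension and a fixed decay parameter $\alpha\in(1,\infty)$, and the runtime is the number of edges examined. If $s_0$ and $s_1$ lie in different components, each algorithm reports this within the stated time.

\begin{theorem}\label{thm:va}
Let $s_0,s_1$ be uniformly random vertices of $\cG$. If they are connected, $\VA$ returns a path between them of length at most $\dist(s_0,s_1)+1$. With high probability its runtime is at most $n^{\frac{\tau-2}{\tau-1}+o(1)}$.
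\end{theorem}

A second phase removes the extra hop, at the price of a larger exponent.

\begin{theorem}\label{thm:ve}
Let $s_0,s_1$ be uniformly random vertices of $\cG$. If they are connected, $\VE$ returns a shortest path between them. With high probability its runtime is at most $n^{\frac12+o(1)}$.
\end{theorem}

The edge-balanced algorithm also copes with sources of very large degree.

\begin{theorem}\label{thm:ea}
Let $s_0,s_1$ be chosen by an adversary who sees only the vertex weights of $\cG$. If they are connected, $\EA$ returns a path between them of length at most $\dist(s_0,s_1)+1$. With high probability its runtime is at most $n^{\frac12+o(1)}$.
\end{theorem}

\paragraph*{Proof idea}
We study one side on its own and run it in continuous time, so that expanding a vertex $u$ takes time equal to its weight $W_u$. Deleting a vertex from the graph then changes nothing, not even the timing, until the moment when that vertex would have been discovered. We use this twice. Factors $n^{o(1)}$ are omitted in this outline.

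Deleting a single vertex $v$ shows that $v$ is discovered by time $z$ with probability $O(zW_v/n)$. It follows that the vertices discovered by time $k^{\tau-2}$, apart from the source, have total weight at most $k$. Deleting all vertices of weight at least $k$, where $k\le\sqrt n$, shows that in a Chung-Lu graph one of them is discovered by time $k^{\tau-2}$, unless the search ends earlier. In a GIRG the same computation only gives time $k^{O(1)}$. We use this for a tiny power of $n$ and climb from there to $k$ in a bounded number of steps.

Together, the two estimates say that a search from a light source pays at most $k$ up to and including its first vertex of weight at least $k$ (Proposition~\ref{prop:prefix}). Theorem~\ref{thm:va} follows because any two vertices of weight slightly above $n^{(\tau-2)/(\tau-1)}$ have a common neighbor. The other two theorems follow from similar facts about vertices of weight at least $\sqrt n$.

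\paragraph*{Relation to earlier proofs}
The analysis in~\cite{cerf}, the only earlier one we know of, tracks the conditional weight density of each newly discovered vertex. It applies a concentration theorem for heavy-tailed sums, compares the cost with the number of iterations, the largest degree and the number of discovered vertices, and shows that the two sides have similar costs. Sources outside the giant component are treated separately, using a theorem on component sizes. None of these steps is needed here. The density estimate is derived only for Chung-Lu graphs, and GIRGs are discussed informally in~\cite[Section~5.2.5]{cerf}. In our runtime analysis the two models differ only within the proof of Lemma~\ref{lem:lower}.

Several ingredients come from earlier work. The three reasons why the searches meet (a common heavy neighbor, an edge between vertices of weight about $\sqrt n$, and overlapping partial neighborhoods) are those of~\cite{cerf}. The time parametrization is modeled on the breadth-first walk of Aldous~\cite{aldous}. Borassi and Natale~\cite{kadabra} use a first-moment bound for the weight of a BFS layer. Climbing from weight $w$ to weight $w^{1/(\tau-2)}$ is the classical greedy path argument~\cite{chunglu,distance}. Deleting vertices to gain independence is a standard device; in particular, Bringmann, Keusch and Lengler~\cite{distance} also explore the low-weight vertices first and then look for an edge to a heavy one. Our contribution is to combine these so that they control a BFS in the middle of a layer.

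\paragraph*{Organization of the paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algorithms} describes the algorithms and the continuous-time search, and Section~\ref{sec:models} the graph models. Section~\ref{sec:proofs} proves correctness and then the runtime bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\Gamma(u)$ for the set of neighbors of $u$ and $\dist$ for graph distance. Throughout,
\[
\gamma:=\tau-2\in(0,1),\qquad \beta:=\frac{\tau-2}{\tau-1}\in\big(0,\tfrac12\big),\qquad\text{so that}\quad (1-\beta)(1+\gamma)=1 .
\]
\emph{With high probability (whp)} means with probability tending to $1$ as $n\to\infty$, and inequalities are claimed only for large $n$. Implicit constants may depend on the model and on fixed exponents such as $\eps$. To prove that a bound $n^{b+o(1)}$ holds whp, it suffices to prove that $n^{b+\eps}$ holds whp for each fixed $\eps>0$, since $\eps$ can then be sent to $0$ slowly.

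\subsection{Concentration inequalities}

The following is the only result that we quote without proof.

\begin{theorem}[Chernoff bounds, {\cite[Theorem~1.1]{dp}}]
Let $X$ be a sum of independent indicator variables with $\E X=\mu$. Then $\pr(X<\mu/2)\le e^{-\mu/8}$, and $\pr(X>t)\le 2^{-t}$ for every $t>2e\mu$.
\end{theorem}

\section{Algorithms}\label{sec:algorithms}

We recall Algorithms~3.1--3.3 of~\cite{cerf}. We assume $s_0\ne s_1$, as otherwise no search is needed. Side $i\in\{0,1\}$ keeps a set $S_i$ of \emph{discovered} vertices and a first-in-first-out queue, both initially holding only $s_i$. To \emph{expand} the head $u$ of its queue, the side examines the edges $uv$ in uniformly random order. Each $v\notin S_i$ is added to $S_i$ and to the end of the queue, with parent $u$. When all its edges have been examined, $u$ leaves the queue.\footnote{In~\cite{cerf} the queue is stored in two parts, one per layer. The random order is the one specified in Sections~3.1 and~3.2 there. In the emptiness test of their Algorithm~3.3 we count a partly expanded vertex as still queued, as is needed for the search not to stop prematurely.}

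The sides \emph{meet} at the first step after which $S_0\cap S_1\neq\emptyset$. Following parents from a common vertex back to both sources gives the \emph{meeting path}. If a queue runs empty before the sides meet, the algorithm stops and reports that there is no path.

\subsection{The vertex-balanced algorithms}

In one step of $\VA$, a side $i$ with $|S_i|\le|S_{1-i}|$ expands one vertex completely. Ties are broken arbitrarily. When the sides meet, the meeting path is returned.

The \emph{first phase} of $\VE$ is the same. Suppose that the sides meet when side $j$ expands $v$. For $i\in\{0,1\}$, let $d_i$ be the distance from $s_i$ to the head of queue $i$ just before this step. Let $Q_i$ consist of the vertices at distance $d_i$ from $s_i$ that remain in queue $i$ after it. In the \emph{second phase}, the algorithm first checks whether $v$ has a neighbor in $Q_{1-j}$. If not, it picks a side $p$ with $|Q_p|\le|Q_{1-p}|$ and scans the neighborhoods of the vertices of $Q_p$, in queue order, until one of them meets $Q_{1-p}$. If an edge is found in either way, the algorithm returns the path formed by this edge and the two tree paths. Otherwise it returns the meeting path.

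\subsection{The edge-balanced algorithm}

In $\EA$ the sides take turns, and in each step one side examines a single edge. An expansion is thus spread over many steps. When the sides meet, the meeting path is returned.

\subsection{Notation and definitions}

Suppose that each vertex $u$ has a weight $W_u\ge1$. For a vertex set $A$ and a real $k\geq 1$ put
\[
W(A):=\sum_{v\in A}W_v,\qquad \cC(A):=\sum_{v\in A}\deg(v),\qquad \cV_k:=\{v: W_v\ge k\}.
\]
Thus $\cC(A)$ is the cost of expanding or scanning all vertices of $A$.

\begin{definition}[Timed search]
Give each ordered pair $(u,v)$ of distinct vertices an independent \emph{clock} $\xi_{uv}$, uniform on $(0,W_u)$, and put
\[
\Gamma(u,y):=\{v\in\Gamma(u):\xi_{uv}\le y\}.
\]
The \emph{timed search} from $s$ is the BFS from $s$ in which the expansions follow one another without pause from time $0$, the expansion of $u$ lasts $W_u$ time units, and the edge $uv$ is examined $\xi_{uv}$ time units into it. The search \emph{ends} when the whole component of $s$ has been expanded. We write
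\begin{itemize}
\item $S(z)$ for the set of vertices discovered by time $z$;
\item $T(k)$ for the time at which the first vertex of $\cV_k$ is discovered;
\item $P(k)$ for the initial segment of the discovery order up to and including that vertex.
\end{itemize}
If the component of $s$ misses $\cV_k$, then $T(k)$ is the time at which the search ends and $P(k)$ is the whole component. In both cases $P(k)\subseteq S(T(k))$.
\end{definition}

The clocks put the edges at each vertex in uniformly random order, independently for different vertices. So we may assume that, in each algorithm, side $i$ performs an initial part of a timed search from $s_i$, with independent clocks for the two sides. An index $i$, as in $P_i(k)$, $S_i(z)$ or $\Gamma_i(u,y)$, refers to this search. Note that vertices are expanded in the order of their discovery.

\section{Graph Models}\label{sec:models}

We use the models of~\cite{chunglu,girg} in the form given in~\cite{cerf}.

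\begin{definition}
Fix $\tau\in(2,3)$. Each of $n$ vertices independently draws a weight $W_v\ge1$ from a fixed distribution with $\pr(W_v\ge w)=\Theta(w^{1-\tau})$ for $w\ge1$. In a \emph{Chung-Lu graph}, given the weights, each pair $uv$ is independently an edge with probability
\[
p_{uv}=\Theta\big(\min\{1,W_uW_v/n\}\big).
\]
In a \emph{GIRG} of dimension $d$ with decay parameter $\alpha\in(1,\infty)$, each vertex also draws an independent uniform position $x_v$ in the torus $[0,1]^d$. Given weights and positions, each pair $uv$ is independently an edge with a probability that is determined by $W_u,W_v,x_u,x_v$ and satisfies
\[
p_{uv}=\Theta\Big(\min\Big\{1,\frac{W_uW_v}{n\|x_u-x_v\|^d}\Big\}^{\alpha}\Big).
\]
\end{definition}

For Chung-Lu graphs, all conditioning on positions below is to be ignored.

\subsection{Basic properties of Chung-Lu graphs and GIRGs}

The three lemmas of this subsection are routine; compare~\cite[Sections~4 and~7]{distance}.

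\begin{lemma}\label{lem:marginal}
Fix the weights and let $u\ne v$. Then $\E[p_{uv}\mid x_u]=\Theta(\min\{1,W_uW_v/n\})$. Moreover, there is a constant $c>0$ such that $W_uW_v\ge n$ implies $p_{uv}\ge c$ for all positions.
\end{lemma}

\begin{proof}
Only GIRGs need an argument. Let $q:=W_uW_v/n$ and $D:=\|x_u-x_v\|^d$. The second claim holds because $D=O(1)$. For the first, $\pr(D\le t\mid x_u)=\Theta(\min\{1,t\})$ gives
\[
\E\big[\min\{1,q/D\}^\alpha\mid x_u\big]=\int_0^1\pr\big(D\le qr^{-1/\alpha}\mid x_u\big)\,dr=\Theta(\min\{1,q\}),
\]
since $r^{-1/\alpha}$ is at least $1$ and integrable on $(0,1)$.
\end{proof}

\begin{lemma}\label{lem:weights}
Whp the weights satisfy
\begin{enumerate}[label=\textup{(W\arabic*)},leftmargin=1.4cm]
\item $\max_v W_v\le n^{1-\beta}\log n$;
\item $|\cV_k|=\Omega(nk^{-1-\gamma})$ for all $1\le k\le n^{1-\beta}/\log n$;
\item $\sum_v W_v\min\{W_v,k\}\le nk^{1-\gamma}\log^2 n$ for all $k\ge1$.
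\end{enumerate}
\end{lemma}

\begin{proof}
(W1) is a union bound, and it reduces (W3) to $k\le n$. Rounding $k$ up to a power of two leaves $O(\log n)$ values to consider in (W2) and (W3). In (W2), $|\cV_k|$ is binomial with mean $\Theta(nk^{-1-\gamma})=\Omega(\log^{1+\gamma}n)$, so it is below half its mean with probability $n^{-\omega(1)}$. In (W3),
\[
\E[W_v\min\{W_v,k\}]=\int_0^k 2w\,\pr(W_v>w)\,dw+k\int_k^\infty\pr(W_v>w)\,dw=O(k^{1-\gamma}).
\]
By Markov's inequality the sum exceeds $\frac12nk^{1-\gamma}\log^2n$ with probability $O(\log^{-2}n)$.
\end{proof}

\emph{From now on we condition on weights satisfying \textup{(W1)--(W3)} and on the sources.} In all three theorems the sources are independent of positions, edges and clocks once the weights are given, so we may treat them as fixed. All estimates are uniform in the weights and the sources. The parameters $k,\ell,y,z$ in the statements below are deterministic.

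Given $x_u$, the events $\{v\in\Gamma(u,y)\}$ for $v\neq u$ are independent. By Lemma~\ref{lem:marginal},
\begin{equation}\label{eq:partial}
\pr\big(v\in\Gamma(u,y)\mid x_u\big)=\Theta\Big(y\min\Big\{\frac1{W_u},\frac{W_v}{n}\Big\}\Big)\qquad\text{for }0\le y\le W_u .
\end{equation}

\begin{lemma}\label{lem:degrees}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Whp $|\Gamma(u,y)|\le y\log^3n$ for all $u$ and all $y\ge1$. In particular, $\cC(A)\le W(A)\log^3n$ for every vertex set $A$.
\item Let $1\le\ell\le\sqrt n$ and $y\ge\ell^\gamma\log^2n$. Whp $|\Gamma(u,y)\cap\cV_\ell|=\Omega(y\ell^{-\gamma})$ for all $u$ with $y\le W_u\le n/\ell$.
\item Let $y\ge\log^2n$. Whp every vertex of $\cV_y$ has degree $\Omega(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $x_u$. By~\eqref{eq:partial} and (W3) with $k=1$, the mean of $|\Gamma(u,y)|$ is $O(y\log^2n)$. By Chernoff, it exceeds $\frac12y\log^3n$ with probability $n^{-\omega(1)}$. A union bound over $u$ and integers $1\le y\le n$ gives (i), after rounding $y$ up. In (ii), the mean is $\Omega(|\cV_\ell|\,y\ell/n)=\Omega(y\ell^{-\gamma})$ by~\eqref{eq:partial} and (W2). As $y\ell^{-\gamma}\ge\log^2n$, Chernoff and a union bound over $u$ apply again. Part (iii) follows from (ii) with $\ell=1$, since all weights are at most $n$.
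\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Correctness}

This is the usual argument for bidirectional search, as in~\cite[Section~5.1]{cerf}.

\begin{lemma}
On any graph, each algorithm reports that there is no path exactly when $s_0$ and $s_1$ are disconnected. Otherwise the meeting path has length at most $\dist(s_0,s_1)+1$, and $\VE$ returns a shortest path.
\end{lemma}

\begin{proof}
If queue $i$ runs empty before the sides meet, then $S_i$ is the component of $s_i$ and does not contain $s_{1-i}$. Otherwise consider the moment just before the meeting step, and let $d_i$ be the distance from $s_i$ to the head of queue $i$. The sets $S_0,S_1$ are disjoint and $S_i$ contains the ball of radius $d_i$ around $s_i$. Hence $\dist(s_0,s_1)\ge d_0+d_1+1$, while the meeting path has length at most $(d_0+1)+(d_1+1)$.

Any edge found in the second phase of $\VE$ gives a path of length $d_0+d_1+1$. It remains to see that one is found if $\dist(s_0,s_1)=d_0+d_1+1$. In that case there is an edge $u_0u_1$ with $\dist(s_i,u_i)=d_i$. By disjointness, neither end was expanded before the meeting step. So either one end is expanded in that step and the other lies in the opposite list $Q_i$, or $u_0\in Q_0$ and $u_1\in Q_1$. In both cases the second phase finds an edge.
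\end{proof}

\subsection{Runtime}

We first consider a single timed search from an arbitrary fixed source $s$. The first lemma says that it does not collect weight too quickly.

\begin{lemma}\label{lem:upper}
Let $z,k\ge1$. Whp
\begin{align}
\sum_{v\in S(z)\setminus\{s\}}\min\{W_v,k\}&\le zk^{1-\gamma}\log^3n,\label{eq:truncated}\\
W\big(S(z)\setminus\{s\}\big)&\le (z\log^4n)^{1/\gamma}.\label{eq:full}
\end{align}
\end{lemma}

\begin{proof}
Fix $v\ne s$ and run the timed search in $\cG-v$ with the same clocks. Let $y_u$ be the time it spends on expanding $u$ during $[0,z]$, so that $\sum_uy_u\le z$. The searches in $\cG$ and $\cG-v$ agree until $v$ is discovered. Hence $v\in S(z)$ implies $v\in\Gamma(u,y_u)$ for some $u$. Condition on all positions, edges and clocks that do not involve $v$. This determines the $y_u$ and does not affect the probabilities~\eqref{eq:partial} for $v$. A union bound gives
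\[
\pr\big(v\in S(z)\big)\le\E\sum_u O(y_uW_v/n)=O(zW_v/n).
\]
By (W3), the sum in~\eqref{eq:truncated} therefore has mean $O(zk^{1-\gamma}\log^2n)$, and Markov's inequality proves~\eqref{eq:truncated}. For $k=(z\log^4n)^{1/\gamma}$ its right-hand side is $k/\log n<k$. Then no term of the sum is truncated, and~\eqref{eq:full} follows.
\end{proof}

The second lemma says that the search does not avoid heavy vertices for too long.

\begin{lemma}\label{lem:lower}
Fix $a\in(0,\frac12]$ and $\eps>0$, and let $k=n^a$. Whp $T(k)\le k^\gamma n^\eps$.
\end{lemma}

\begin{proof}
We claim that for all $\ell,z\geq1$,
\begin{equation}\label{eq:rate}
\pr\big(T(\ell)>z\mid\text{positions}\big)\le e^{-z\lambda(\ell)},\qquad\text{where}\quad\lambda(\ell):=\min_{u\notin\cV_\ell}\frac1{W_u}\sum_{v\in\cV_\ell}p_{uv}.
\end{equation}
If $s\in\cV_\ell$, then $T(\ell)=0$. Otherwise run the timed search in $\cG-\cV_\ell$, and let $y_u$ be the time it spends on $u$ during $[0,z]$. If $T(\ell)>z$, it agrees with the search in $\cG$ up to time $z$, so $\sum_uy_u=z$ and no set $\Gamma(u,y_u)$ meets $\cV_\ell$. Condition on all positions and on the edges and clocks inside $\cG-\cV_\ell$. The events $\{v\in\Gamma(u,y_u)\}$ with $u\notin\cV_\ell$ and $v\in\cV_\ell$ are then independent, with probabilities $p_{uv}y_u/W_u$. These sum to at least $\lambda(\ell)\sum_u y_u$, which proves~\eqref{eq:rate}.

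\emph{Chung-Lu graphs.} Since $k\le\sqrt n$, we have $p_{uv}=\Omega(W_uk/n)$ for $u\notin\cV_k$ and $v\in\cV_k$. So $\lambda(k)=\Omega(k^{-\gamma})$ by (W2), and~\eqref{eq:rate} finishes the proof.

\emph{GIRGs.} Put $k_0:=k$ and $k_{j+1}:=k_j^\gamma\log^2n$. For fixed $j$ we have $k_j=n^{a\gamma^j+o(1)}$ and $k_j\le\sqrt n$. Choose a constant $J$ with $(\alpha+2)a\gamma^J<\eps$, and let $\ell:=k_J$. We show for $j=J,J-1,\dots,0$ that whp
\begin{equation}\label{eq:induction}
T(k_j)\le R_jk_j^\gamma,\qquad\text{where}\quad R_j:=\ell^{\alpha+2}(2\log^5n)^{J-j}.
\end{equation}
This suffices, since $R_0\le n^\eps$.

Let $j=J$ and $u\notin\cV_\ell$. By (W2), the probability that no $v\in\cV_\ell$ has $\|x_u-x_v\|^d\le\ell^2/n$ is at most $\exp(-\Omega(\ell^{1-\gamma}))=o(1/n)$. So whp every such $u$ has such a $v$, and then $p_{uv}=\Omega(\ell^{-\alpha})$. Thus $\lambda(\ell)=\Omega(\ell^{-\alpha-1})$, and~\eqref{eq:rate} gives $T(\ell)\le\ell^{\alpha+2}$ whp.

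Now assume~\eqref{eq:induction} for $j+1$, and write $y:=k_{j+1}$ and $Z:=\sum_{v\in P(y)}\min\{W_v,y\}$. We claim that whp $T(k_j)\le Z$. If the component of $s$ misses $\cV_y$, the search ends at time $Z$. Otherwise $P(y)$ ends with a vertex $u\in\cV_y$, and at time $Z$ the search has spent exactly $y$ time units on $u$. It has therefore discovered $u$ and $\Gamma(u,y)$. Either $u\in\cV_{k_j}$, or $y\le W_u<k_j\le n/k_j$ and $\Gamma(u,y)$ meets $\cV_{k_j}$ by Lemma~\ref{lem:degrees}(ii). This proves the claim. By assumption $P(y)\subseteq S(R_{j+1}y^\gamma)$ whp, so~\eqref{eq:truncated} gives, whp,
\[
T(k_j)\le Z\le y+R_{j+1}y^\gamma\cdot y^{1-\gamma}\log^3n\le 2R_{j+1}\,y\log^3n=R_jk_j^\gamma.\qedhere
\]
\end{proof}

Call a source \emph{light} if its weight is at most $\log n$. Uniformly random sources are whp distinct and light, so we assume this in the proofs of Theorems~\ref{thm:va} and~\ref{thm:ve}.

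\begin{proposition}\label{prop:prefix}
Fix $a\in(0,\frac12]$ and $\eps>0$, and let $k=n^a$. Whp $W(P(k)\setminus\{s\})\le kn^\eps$. If $s$ is light, then whp both $W(P(k))$ and $1+\cC(P(k))$ are at most $kn^\eps$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:lower}, whp $P(k)\subseteq S(z)$ for $z=(kn^{\eps/2})^\gamma$. So~\eqref{eq:full} gives $W(P(k)\setminus\{s\})\le kn^{\eps/2}\log^{4/\gamma}n$ whp. All claims follow from this and Lemma~\ref{lem:degrees}(i).
\end{proof}

Each of the three remaining proofs uses a bounded number of the whp statements above and one further whp property of heavy vertices. On the intersection of these events the argument is deterministic, so the dependence between the two sides plays no role.

\subsubsection{Approximate vertex-balanced search}

\begin{proof}[Proof of the runtime bound in Theorem~\ref{thm:va}]
Fix $\eps>0$ with $\beta+3\eps\le\frac12$, and put $k:=n^{\beta+\eps}$ and $K:=kn^{2\eps}$.

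Whp any two distinct vertices of $\cV_k$ have a common neighbor. Indeed, $|\cV_{n/k}|=\Omega(n^\eps)$ by (W2). Given the positions, Lemma~\ref{lem:marginal} shows that a fixed pair has no common neighbor in $\cV_{n/k}$ with probability at most $(1-c^2)^{|\cV_{n/k}|-2}=o(n^{-2})$.

We claim that each side $i$ expands only vertices of $P_i(K)$. Suppose that side $0$, say, is about to expand a vertex outside $P_0(K)$. Then $P_0(K)$ is not the whole component, so it ends with a vertex $u_0\in\cV_K$, which has been expanded. The balancing rule, Lemma~\ref{lem:degrees}(iii) and Proposition~\ref{prop:prefix} give
\[
|S_1|\ge|S_0|\ge\deg(u_0)>kn^\eps\ge1+\cC(P_1(k)).
\]
Hence side $1$ has already gone past $P_1(k)$, and so has expanded a vertex $u_1\in\cV_k$. The vertices $u_0,u_1$ are equal or have a common neighbor. So the sides have already met, a contradiction.

By Proposition~\ref{prop:prefix}, the runtime is at most $\cC(P_0(K))+\cC(P_1(K))\le2n^{\beta+4\eps}$.
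\end{proof}

\subsubsection{Exact vertex-balanced search}

\begin{proof}[Proof of the runtime bound in Theorem~\ref{thm:ve}]
By the previous proof, whp the first phase costs $o(\sqrt n)$. By Lemma~\ref{lem:degrees}(iii), it then expands no vertex of $\cV_{\sqrt n}$. Also, whp any two disjoint subsets of $\cV_{\sqrt n}$ of size $r:=\lceil\log^2n\rceil$ are joined by an edge. Indeed, given the positions, this fails with probability at most $n^{2r}(1-c)^{r^2}=o(1)$.

Fix $\eps>0$ with $\gamma/2+3\eps\le\frac12$, and put $k:=n^{\gamma/2+\eps}$, $m:=\lceil kn^\eps\rceil$ and $K:=kn^{2\eps}$. Let $B_i$ consist of the first $2m$ vertices in the discovery order of side $i$, or of all of them if there are fewer. By Proposition~\ref{prop:prefix}, the timed search has expanded all of $P_i(K)$ by time $Kn^\eps$. By then it has discovered its whole component or, by Lemma~\ref{lem:degrees}(iii), at least $\Omega(K)\ge2m$ vertices. So $B_i\subseteq S_i(Kn^\eps)$, and~\eqref{eq:full} and Lemma~\ref{lem:degrees}(i) give
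\[
\cC(B_i)\le n^{1/2+5\eps/\gamma}.
\]
It remains to show that the second phase scans only vertices of $B_p$.

Suppose not. Then the common component of $s_0$ and $s_1$ has more than $2m$ vertices. By Proposition~\ref{prop:prefix}, at most $m$ vertices have been discovered once $P_i(k)$ is expanded. So $P_i(k)$ is not the whole component. It ends with a vertex $u_i$ that satisfies $k\le W_{u_i}\le kn^\eps\le\sqrt n$ and whose neighbors are all among the first $m$ vertices of side $i$. By Lemma~\ref{lem:degrees}(ii) with $y=k$ and $\ell=\sqrt n$, the set $H_i:=\Gamma(u_i)\cap\cV_{\sqrt n}$ has size $\Omega(n^\eps)\ge r$.

The first phase expanded no vertex of $H_i$, and hence fewer than $m$ vertices on side $i$. The list $Q_i$ is a block of the discovery order that directly follows the expanded vertices. Since $Q_p$ reaches beyond position $2m$, we get $|Q_{1-p}|\ge|Q_p|>m$. Thus $H_i\subseteq Q_i$ for both $i$. The lists $Q_0,Q_1$ were discovered before the meeting step, so they are disjoint, and some edge joins $H_0$ to $H_1$. The second phase therefore stops at a vertex of $H_p\subseteq B_p$ at the latest, a contradiction.
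\end{proof}

\subsubsection{Edge-balanced search}

\begin{proof}[Proof of the runtime bound in Theorem~\ref{thm:ea}]
Put $k:=\sqrt n$. We first show that whp
\begin{equation}\label{eq:overlap}
\Gamma_0(u_0,k)\cap\Gamma_1(u_1,k)\ne\emptyset\qquad\text{for all distinct }u_0,u_1\in\cV_k.
\end{equation}
Fix such a pair, say with $W_{u_0}\ge W_{u_1}$, and condition on $x_{u_0}$ and $x_{u_1}$. Let $w:=n/W_{u_0}$, so that $n^\beta/\log n\le w\le\sqrt n$ by (W1). Consider $v\in\cV_w\setminus\{u_0,u_1\}$. Given $x_v$, the events $\{v\in\Gamma_0(u_0,k)\}$ and $\{v\in\Gamma_1(u_1,k)\}$ are independent. The first has probability at least $ck/W_{u_0}=cw/\sqrt n$ for every $x_v$, by Lemma~\ref{lem:marginal}. The second has probability $\Omega(w/\sqrt n)$ on average over $x_v$, by~\eqref{eq:partial} and $1/W_{u_1}\ge w/n$. So both occur with probability $\Omega(w^2/n)$, independently for different $v$. By (W2), the pair violates~\eqref{eq:overlap} with probability at most $\exp(-\Omega(w^{1-\gamma}))=o(n^{-2})$.

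Now fix $\eps>0$ and let $Z_i:=\sum_{v\in P_i(k)}\min\{W_v,k\}$. The source contributes at most $k$, however heavy it is, so $Z_i\le k+kn^\eps$ by Proposition~\ref{prop:prefix}. By Lemma~\ref{lem:degrees}(i), the number of edges that search $i$ examines up to time $Z_i$ is
\[
\sum_{v\in P_i(k)}\big|\Gamma_i(v,\min\{W_v,k\})\big|\le Z_i\log^3n<N:=\lceil n^{1/2+2\eps}\rceil .
\]
At time $Z_i$ this search has either ended, or discovered a vertex $u_i\in\cV_k$ and all of $\Gamma_i(u_i,k)$. Suppose the algorithm were still running after $2N$ steps. Then each side would have examined $N$ edges, so the second alternative would hold on both sides. But then $u_0=u_1$ or~\eqref{eq:overlap} shows that the sides have met. So the runtime is at most $2N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aldous}
D.~Aldous.
Brownian excursions, critical random graphs and the multiplicative coalescent.
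\emph{Ann. Probab.}, 25(2):812--854, 1997.

\bibitem{wormhole}
S.~Basu, N.~K\=oshima, T.~Eden, O.~Ben-Eliezer, and C.~Seshadhri.
A sublinear algorithm for approximate shortest paths in large networks.
In \emph{Proc. WSDM}, pages 20--29, 2025. arXiv:2406.08624.

\bibitem{validity}
T.~Bl\"asius and P.~Fischbeck.
On the external validity of average-case analyses of graph algorithms.
arXiv:2205.15066, 2022.

\bibitem{hyperbolic}
T.~Bl\"asius, C.~Freiberger, T.~Friedrich, M.~Katzmann, F.~Montenegro-Retana, and M.~Thieffry.
Efficient shortest paths in scale-free networks with underlying hyperbolic geometry.
In \emph{Proc. ICALP}, 2018. arXiv:1805.03253.

\bibitem{deterministic}
T.~Bl\"asius and M.~Wilhelm.
Deterministic performance guarantees for bidirectional BFS on real-world networks.
\emph{J. Comput. System Sci.}, 159:103774, 2026.

\bibitem{kadabra}
M.~Borassi and E.~Natale.
KADABRA is an ADaptive Algorithm for Betweenness via Random Approximation.
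arXiv:1604.08553, 2016.

\bibitem{distance}
K.~Bringmann, R.~Keusch, and J.~Lengler.
Average distance in a general class of scale-free networks with underlying geometry.
arXiv:1602.05712, 2016.

\bibitem{girg}
K.~Bringmann, R.~Keusch, and J.~Lengler.
Geometric inhomogeneous random graphs.
\emph{Theoret. Comput. Sci.}, 760:35--54, 2019.

\bibitem{cerf}
S.~Cerf, B.~Dayan, U.~De~Ambroggio, M.~Kaufmann, J.~Lengler, and U.~Schaller.
Balanced bidirectional breadth-first search on scale-free networks.
arXiv:2410.22186, 2024.

\bibitem{chunglu}
F.~Chung and L.~Lu.
The average distances in random graphs with given expected degrees.
\emph{Proc. Natl. Acad. Sci. USA}, 99(25):15879--15882, 2002.

\bibitem{dp}
D.~P. Dubhashi and A.~Panconesi.
\emph{Concentration of Measure for the Analysis of Randomized Algorithms}.
Cambridge University Press, 2009.

\bibitem{mao}
J.~Mao.
A simple and practical $o(\sqrt n)$-time algorithm for shortest paths in power law graphs.
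arXiv:2608.19538, 2026.

\bibitem{pohl}
I.~Pohl.
\emph{Bi-directional and Heuristic Search in Path Problems}.
PhD thesis, Stanford University, 1969.

\end{thebibliography}

\end{document}
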